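# The Communication Cost of Joint Graph Recovery from Multiple High-dimensional Precision Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint estimation of several precision matrices can recover a shared graph whose edges are too weak for any single group, but it presumes that all the data are in one place. We ask how much of this gain survives when each group may release only $b$ bits. For Gaussian groups with different edge values and signs, we determine the number of groups that is necessary and sufficient for exact recovery, up to logarithmic factors. A one-round, polynomial-time protocol attains the bound, and the lower bound holds for all interactive protocols. Two phenomena emerge. With few groups, joint estimation gains only a constant factor, which we identify exactly, until each group can send essentially its whole data matrix or sample covariance matrix. With weak edges, the value of a message grows first linearly and then quadratically in its length. The lower bound rests on a new inequality for U-statistics with data-dependent weights.

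KEYWORDS: Communication complexity; Graph recovery; Hypercontractivity; Minimax lower bound; Precision matrices; U-statistics

## 1. INTRODUCTION

The zeros of a Gaussian precision matrix encode a conditional independence graph. When the same $p$ variables are measured in $K$ groups, the graph is often shared even though the edge values are not. Methods that exploit this include those of Guo, Levina, Michailidis et al. (2011), Danaher, Wang and Witten (2014), Ren, Kang, Fan et al. (2019) and Bhowal, Paul, Basak et al. (2026).

Cai, Li, Liu et al. (2016) describe the benefit of joint estimation by comparing two extremes. Their Proposition 1 concerns *separate* estimators, for which the estimate in a group depends on that group's sample alone. With $m$ observations per group, these need edges of size $(\log p/m)^{1/2}$. Their Theorem 3 concerns a *joint* estimator that sees all the data, and asks only that the root mean square of each edge across groups exceed a smaller threshold. Suppose instead that the groups are different institutions, each releasing at most $b$ bits. How large must $b$ be before joint estimation does better than separate estimation?

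Existing lower bounds for related problems concern machines that sample from one distribution. Braverman, Garg, Ma et al. (2016) treated sparse normal means through a distributed data processing inequality. Dagan and Shamir (2018) obtained bounds quadratic in $p$ for finding a correlated pair when the correlation is polynomially small in $p$. Barnes, Han and Özgür (2020) bounded the Fisher information of a message, and observed that it can be superlinear in the message length when the score is not sub-Gaussian. Tan and Han (2026) studied sparse covariance estimation when the variables are split between machines. On the algorithmic side, Wang, Kolar and Srebro (2016) aggregated debiased estimators across regression tasks with a common support. Amiraz, Krauthgamer and Nadler (2022) showed that voting recovers a common sparse mean with sublinear communication.

In this paper we answer the question for heterogeneous groups. Let $\theta$ be the minimal root mean square partial correlation of an edge, and put
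$$\mu=\sqrt m\,\theta,\qquad t_b=\{2\log_+(p^2/b)\}^{1/2},\qquad \pi_t(u)=\exp\{-(t-u)_+^2/2\}.$$
Up to logarithmic factors, the number of groups needed is $1/H$, where
$$H=\min(1,\mu^4)\,\min\Big\{1,\ \pi_{t_b}(\mu)+\Big(\frac{b}{mp}\Big)^2\Big\}.\tag{1}$$
The first term in the sum comes from reporting promising pairs, and the second from sending residuals for a block of variables. The main work is to show that no other use of $b$ bits does substantially better. The $p^2$ sample correlations are functions of only $mp$ numbers, so they cannot be treated as independent. Moreover, (1) is not linear in $b$, so it cannot follow from a bound that assigns a fixed value to each bit.

Section 2 gives the model and the protocol. Section 3 states the upper and lower bounds and the resulting phase diagram. Section 4 discusses the price of heterogeneity and the limits of the results. Proofs follow the references.

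## 2. METHODOLOGY

For a vector, $|\cdot|_r$ is the $\ell_r$ norm. For a matrix, $|\cdot|_\infty$ is the largest absolute entry and $|\cdot|_2$ is the Frobenius norm. We fix $M_0\ge2$ and $A\ge1$. The letters $c,C$ denote positive constants that depend only on $M_0$ and $A$, and $x\asymp y$ means $cy\le x\le Cy$. Throughout, $p$ exceeds a constant depending on $M_0$ and $A$. Let $G_t(u)=\mathsf P\{|N(u,1)|>t\}$.

### 2.1 The Model and the Communication Constraint

Group $k$ holds an $m\times p$ matrix $\mathbf X^{(k)}$ with independent $N_p\{0,(\mathbf\Omega^{(k)})^{-1}\}$ rows. The groups are independent. Put $\rho^{(k)}_{ij}=\omega^{(k)}_{ij}/(\omega^{(k)}_{ii}\omega^{(k)}_{jj})^{1/2}$, and let $\mathcal S$ be the set of pairs $i<j$ with $\omega_{ij}^{(k)}\neq0$ for some $k$. For $d,s\geq1$, the class $\mathcal U(d,s,\theta)$ consists of the tuples $(\mathbf\Omega^{(1)},\ldots,\mathbf\Omega^{(K)})$ such that all eigenvalues lie in $[1/M_0,M_0]$, the graph $\mathcal S$ has maximum degree at most $d$ and at most $s$ edges, and
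$$\frac1K\sum_{k=1}^K(\rho^{(k)}_{ij})^2\ge\theta^2\qquad\text{for all }(i,j)\in\mathcal S.$$
This is the signal condition of Cai, Li, Liu et al. (2016), on the partial correlation scale.

In a *$b$-bit protocol* the groups write bits on a public board. The board and public random numbers determine who writes next and when to stop. Each bit may also depend on the writer's data and private random numbers. No group ever writes more than $b$ bits. The estimate $\hat{\mathcal S}$ is computed from the final board and the public random numbers.

### 2.2 Local Statistics

Each group performs the following computation, from which we drop the index $k$. Let $\hat{\mathbf\Sigma}=\mathbf X'\mathbf X/m$ and $\lambda=C_0(\log p/m)^{1/2}$. For each $j$, solve the program of Cai, Liu and Luo (2011),
$$\min|\beta|_1\quad\text{subject to}\quad|\hat{\mathbf\Sigma}\beta-e_j|_\infty\le\lambda.$$
Keep the $d+1$ entries of largest magnitude, and let the result be column $j$ of $\mathbf B$. Put $\mathbf R=\mathbf X\mathbf B$. Then clip the entries of $\mathbf B$ and $\mathbf R$ to $[-m,m]$ and round them to multiples of $m^{-2}$. Following the debiasing of Janková and van de Geer (2015), set
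$$\tilde{\mathbf\Omega}=\mathbf B+\mathbf B'-\mathbf R'\mathbf R/m,\qquad z_{ij}=\sqrt m\,\tilde\omega_{ij}/(\tilde\omega_{ii}\tilde\omega_{jj})^{1/2}.\tag{2}$$
Undefined quantities are set to zero.

A principal $q\times q$ block of $(z_{ij})$ is determined by $q$ columns of $\mathbf B$ and $\mathbf R$. When $d\le m\le p^A$, it can therefore be sent in $Cmq\log p$ bits, which may be far fewer than $q^2$.

### 2.3 The Voting Protocol

A list of at most $n_b=\lfloor b/(8\log p)\rfloor$ pairs fits in $b/2$ bits. Any longer list is replaced by the empty list. Each group first sends an *alarm list* of the pairs with $|z_{ij}|>t_0=C_1(\log p)^{1/2}$. It spends the other half of its budget on votes, in one of two ways.

1. *List votes.* Put $t=\{2\log(e+p^2\log^6p/b)\}^{1/2}$ and $\alpha=1$. The group sends the list of pairs with $|z_{ij}|>t$.

2. *Block votes.* Put $t=1$ and
$$q=\min\big[p,\max\{\lfloor\sqrt b\rfloor,\lfloor c_0b/(m\log p)\rfloor\}\big],\qquad \alpha=\frac{q(q-1)}{p(p-1)}.$$
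Each group is publicly assigned an independent, uniformly random set of $q$ variables. It votes for the pairs in this set with $|z_{ij}|>1$. If $q\le\sqrt b$, it sends one bit per pair. Otherwise it sends the corresponding columns of $\mathbf B$ and $\mathbf R$, from which the votes are computed.

List votes are used if $\mu^2\log p\ge1$ and $\pi_{t_b}(\mu)\ge\{b/(mp)\}^2$. Block votes are used otherwise. Let
$$g=\min(1,\mu^2)\,\pi_t(\mu)/\log^3p .$$
The estimate $\hat{\mathcal S}$ consists of the pairs that appear on some alarm list or receive at least $\alpha K\{G_t(0)+2g\}$ votes. The constants $C_0,C_1$ are large and $c_0$ is small. The protocol uses one round and runs in polynomial time.

## 3. THEORETICAL PROPERTIES

### 3.1 Upper and Lower Bounds

We use the following conditions.

(C1). $\log^4p\le m\le p^A$, $\ K\le p^A$, $\ p^{-A}\le\theta\le1/2$, and $b\ge\log^2p$.

(C2). $m\min(1,\mu^4)\ge d^2\log^{10}p$.

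(C3). $b\ge(s+d^2)\log^2p$.

Condition (C2) makes the bias of (2) negligible. Condition (C3) says, roughly, that a group could afford to send the answer if it knew it. Neither is needed for the lower bound.

**Theorem 1.** *Suppose that (C1)–(C3) hold and $KH\ge\log^{14}p$. Then the protocol of Section 2.3 satisfies $\mathsf P(\hat{\mathcal S}=\mathcal S)\ge1-1/p$ throughout $\mathcal U(d,s,\theta)$.*

For the converse, let $N=\lfloor p/2\rfloor$. Let $P_0$ be the law of one group's data when the covariance matrix is the identity. For $i,j\le N$, let $P_{ij}$ be the law when variables $i$ and $N+j$ instead have correlation $\theta$ or $-\theta$, with the sign chosen once by a fair coin. Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $P^\phi$ be the law of a statistic $\phi$ under $P$.

**Proposition 1.** *Under (C1), every statistic $\phi$ taking at most $2^b$ values satisfies*
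$$\frac1{N^2}\sum_{i,j\le N}d_H^2(P_0^\phi,P_{ij}^\phi)\le CH\log^8p .$$

**Theorem 2.** *Suppose that (C1) holds and $KH\le c/\log^8p$ for a sufficiently small $c$. Then every $b$-bit protocol has $\mathsf P(\hat{\mathcal S}\ne\mathcal S)\ge1/3$ for some member of $\mathcal U(d,s,\theta)$. This member can be chosen so that all groups have the same graph, consisting of one edge.*

Remark 1: Under (C1)–(C3), interaction and unlimited computation reduce the number of groups needed by at most a power of $\log p$.

Remark 2: Theorem 2 also holds when one group computes $\hat{\mathcal S}$ from the board together with its own sample. That group could announce a one-edge answer in $O(\log p)$ further bits, and doubling $b$ multiplies $H$ by at most four. Separate estimation is therefore a special case.

### 3.2 The Phase Diagram

Although Theorems 1 and 2 differ by logarithmic factors in $K$, they determine the exact constant in the critical signal strength over a wide range.

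**Corollary 1.** *Let $d$ and $s$ be bounded. Let $m=p^{\nu+o(1)}$, $b=p^{\beta+o(1)}$ and $K=p^{\kappa+o(1)}\ge\log^{14}p$, where $\nu,\beta>0$ and $\kappa\ge0$. Put*
$$\kappa_0=\big[\min\{2-\beta,\ 2(1+\nu-\beta)\}\big]_+ .$$

*(i) Suppose $\kappa<\kappa_0$ and $m\theta^2=r\log p$ with $r>0$ fixed. Uniformly consistent recovery is possible if $r>r^*$ and impossible if $r<r^*$, where*
$$r^*=2\big(\sqrt{2-\beta}-\sqrt\kappa\big)^2 .$$

*(ii) Suppose $m\theta^2=p^{-r}$ with $0<r<\nu/2$. Uniformly consistent recovery is possible if $\kappa>\kappa_0+2r$ and impossible if $\kappa<\kappa_0+2r$.*

Take $K=p^{o(1)}$. The critical value of $m\theta^2$ is then $(4-2\beta)\log p$ for every $\beta<\min(2,1+\nu)$. The limit $\beta\to0$ gives the separate estimation value $4\log p$, so in this range cooperation improves only the constant.

If $\nu<1$, the transition is discontinuous. For all $\beta<1+\nu$ the critical value exceeds $2(1-\nu)\log p$. For $\beta>1+\nu$, where a whole data matrix can be sent, $m\theta^2=K^{-1/2}\log^7p\le1$ already suffices.

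For weak edges, $\mu^2\le1/\log p$, and $b\le p\min(m,p)$, the total communication needed is, up to logarithmic factors,
$$Kb\approx\frac{p^2}{\mu^4}\min\Big(1,\frac{m^2}{b}\Big).$$
Once $b$ exceeds $m^2$, doubling the budget of each group divides the required number of groups by four. A few long messages are then more efficient than many short ones.

## 4. DISCUSSION

The problem differs from distributed estimation of a single precision matrix. Take the one-edge model with $\mu^2\le1/\log p$ and $\max(p\log^2p,m^2)\le b\le mp$. If the edge had the same value in all groups, each group could send about $b/p$ rounded observations to be pooled. Then $mp/(b\mu^2)$ groups would suffice, up to logarithms. When the sign can vary, Theorem 2 shows that $\{mp/(b\mu^2)\}^2$ groups are needed. Heterogeneity squares this number.

The logarithmic factors are not optimized. The lower bound holds without (C2) and (C3), but we do not prove a matching upper bound when they fail. The protocol uses knowledge of $d$ and $\theta$. We also treat only independent groups of equal size.

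## REFERENCES

Amiraz, C., Krauthgamer, R., and Nadler, B. (2022) Distributed sparse normal means estimation with sublinear communication. *Information and Inference* 11.

Barnes, L. P., Han, Y., and Özgür, A. (2020) Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research* 21.

Bhowal, S. R., Paul, D., Basak, G. K., and Das, S. (2026) Estimation of multiple precision matrices under shared support with heterogeneous edge strengths. arXiv:2607.23577.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016) Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *Proceedings of STOC*.

Cai, T. T., Li, H., Liu, W., and Xie, J. (2016) Joint estimation of multiple high-dimensional precision matrices. *Statistica Sinica* 26, 445–464.

Cai, T., Liu, W., and Luo, X. (2011) A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association* 106, 594–607.

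Dagan, Y. and Shamir, O. (2018) Detecting correlations with little memory and communication. *Proceedings of COLT*.

Danaher, P., Wang, P., and Witten, D. (2014) The joint graphical lasso for inverse covariance estimation across multiple classes. *Journal of the Royal Statistical Society, Series B* 76, 373–397.

Guo, J., Levina, E., Michailidis, G., and Zhu, J. (2011) Joint estimation of multiple graphical models. *Biometrika* 98, 1–15.

Janková, J. and van de Geer, S. (2015) Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics* 9, 1205–1229.

Jayram, T. S. (2009) Hellinger strikes back: a note on the multi-party information complexity of AND. *Proceedings of APPROX–RANDOM*.

Liu, S., Mohanty, S., Schramm, T., and Yang, E. (2022) Testing thresholds for high-dimensional sparse random geometric graphs. *Proceedings of STOC*.

McDiarmid, C. (1989) On the method of bounded differences. *Surveys in Combinatorics*, 148–188.

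Nelson, E. (1973) The free Markoff field. *Journal of Functional Analysis* 12, 211–227.

Petrov, V. V. (1975) *Sums of Independent Random Variables*. Springer.

Ren, Z., Kang, Y., Fan, Y., and Lv, J. (2019) Tuning-free heterogeneous inference in massive networks. *Journal of the American Statistical Association* 114.

Tan, J. Y. and Han, G. (2026) Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124.

Wang, J., Kolar, M., and Srebro, N. (2016) Distributed multi-task learning. *Proceedings of AISTATS*.

---

# SUPPLEMENTARY MATERIAL

## S.1. TECHNICAL LEMMAS

The first lemma is a standard debiasing calculation. Fix a group and define
$$u_{ij}=\sqrt m\,\rho_{ij},\qquad \varepsilon_i=\mathbf X\mathbf\Omega e_i/\sqrt{\omega_{ii}},\qquad \zeta_{ij}=2u_{ij}-\varepsilon_i'\varepsilon_j/\sqrt m .$$
The matrix $(\varepsilon_1,\ldots,\varepsilon_p)$ has independent Gaussian rows with covariance $(\rho_{ij})$.

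**Lemma 1.** *Under (C1) and (C2), there is an event $\mathcal E$ of probability at least $1-p^{-A-4}$ on which, for all $i\ne j$,*
$$\frac{|\varepsilon_i|_2^2}m\le1+\frac1{\log p},\qquad|\zeta_{ij}-u_{ij}|\le C\sqrt{\log p},\qquad|z_{ij}-\zeta_{ij}|\le C\,\frac{d\log p+|u_{ij}|\sqrt{\log p}}{\sqrt m}.$$

*Proof.* Let $\mathcal E$ be the event that all entries of $\hat{\mathbf\Sigma}-\mathbf\Omega^{-1}$, $\hat{\mathbf\Sigma}\mathbf\Omega-\mathbf I$ and $\mathbf\Omega\hat{\mathbf\Sigma}\mathbf\Omega-\mathbf\Omega$ are at most $\lambda$ in absolute value. For large $C_0$, Bernstein's inequality gives the stated probability. The first two bounds hold on $\mathcal E$.

On $\mathcal E$ the true column is feasible. The error $v$ of the $\ell_1$ minimizer therefore satisfies $|v|_1\le2(d+1)^{1/2}|v|_2$ and
$$|v|_2^2/M_0-\lambda|v|_1^2\le v'\hat{\mathbf\Sigma}v\le2\lambda|v|_1 .$$
Since $d\lambda\to0$, this gives $|v|_2\le C\sqrt d\lambda$. Keeping the $d+1$ largest entries at most doubles this error. Thus, before rounding, each column $v$ of $\mathbf\Delta=\mathbf B-\mathbf\Omega$ has $|v|_1\le Cd\lambda$ and $v'\hat{\mathbf\Sigma}v\le Cd\lambda^2$. Now
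$$\mathbf B+\mathbf B'-\mathbf B'\hat{\mathbf\Sigma}\mathbf B-(2\mathbf\Omega-\mathbf\Omega\hat{\mathbf\Sigma}\mathbf\Omega)=\mathbf\Delta'(\mathbf I-\hat{\mathbf\Sigma}\mathbf\Omega)+(\mathbf I-\mathbf\Omega\hat{\mathbf\Sigma})\mathbf\Delta-\mathbf\Delta'\hat{\mathbf\Sigma}\mathbf\Delta$$
has entries $O(d\lambda^2)$. The columns of $\mathbf R$ have norm $O(\sqrt m)$, so clipping is inactive and rounding adds $O(m^{-2})$. In particular $\tilde\omega_{ii}=\omega_{ii}\{1+O(\lambda)\}$, and the third bound follows. □

The next lemma is due to Jayram (2009) and was brought to statistical problems by Braverman, Garg, Ma et al. (2016). We include its short proof.

**Lemma 2.** *Fix a deterministic protocol and two laws $P,Q$. For $S\subset\{1,\ldots,K\}$, let $\Pi_S$ be the law of the board when the groups are independent, with law $Q$ in $S$ and $P$ outside $S$. Then $d_H^2(\Pi_\emptyset,\Pi_{\{1,\ldots,K\}})\le4\sum_kd_H^2(\Pi_\emptyset,\Pi_{\{k\}})$.*

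*Proof.* Let $v_S$ be the square root of the probability mass function of $\Pi_S$, and put $\Delta(S)=|v_S-v_\emptyset|_2^2$. The inputs that produce a given board form a product set. Hence, for disjoint $S,S'$, we have $v_Sv_{S'}=v_\emptyset v_{S\cup S'}$ pointwise, and so $|v_S-v_{S'}|_2^2=\Delta(S\cup S')$. For disjoint $S_1,\ldots,S_n$ it follows that
$$\sum_{i<j}\Delta(S_i\cup S_j)=\sum_{i<j}|v_{S_i}-v_{S_j}|_2^2\le n\sum_i\Delta(S_i).$$
If $n$ is even, averaging over perfect matchings shows that the sets can be merged in pairs while multiplying $\sum_i\Delta(S_i)$ by at most $n/(n-1)$. Start from the singletons, padded with empty sets to a power of two, and iterate. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. □

From now on $\gamma=N_m(0,\mathbf I)$, and $\|\cdot\|_r$ is the $L^r(\gamma)$ norm. Let $\mathcal D_h$ be the set of probability densities with respect to $\gamma$ that are bounded by $e^h$. Put $D(f)=\int f\log f\,d\gamma$ and $\psi(z)=\min(z^2,|z|)$. The Mehler kernel and its even part are
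$$M_\rho(x,y)=(1-\rho^2)^{-m/2}\exp\Big\{\frac{2\rho x'y-\rho^2(|x|_2^2+|y|_2^2)}{2(1-\rho^2)}\Big\},\qquad L_\rho=\frac{M_\rho+M_{-\rho}}2 .$$
We use the same letters for the integral operators on $L^2(\gamma)$. If $f=\sum_jf_j$ is the Hermite decomposition, then $M_\rho f=\sum_j\rho^jf_j$. The inequality of Nelson (1973) states that $\|M_\rho f\|_q\le\|f\|_r$ when $1<r\le q$ and $\rho^2\le(r-1)/(q-1)$.

Lemma 3 is analogous to the concentration bounds for spherical caps of Liu, Mohanty, Schramm et al. (2022). Here the random sign removes the first-order term.

**Lemma 3.** *If $f\in\mathcal D_h$, $h\ge1$, $q\ge2$ and $\rho^2qh\le1$, then*
$$\gamma\big\{|L_\rho f-1|>e^3\rho^2qh\,(\|f-1\|_1+e^{-h})\big\}\le e^{-q}.$$

*Proof.* We have $L_\rho f-1=\sum_{j\ge2\text{ even}}\rho^jf_j$. Two applications of Nelson's inequality give
$$\|L_\rho f-1\|_q^2\le\sum_{j\ge2}(\rho^2q)^j\|f_j\|_2^2\le(\rho^2qh)^2\sum_{j\ge1}h^{-j}\|f_j\|_2^2\le(\rho^2qh)^2\|f-1\|_{1+1/h}^2 .$$
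Put $\epsilon=\|f-1\|_1+e^{-h}$. Since $|f-1|\le e^h$, we have $\|f-1\|_{1+1/h}\le\epsilon(e^h/\epsilon)^{1/(h+1)}\le e^2\epsilon$. Markov's inequality completes the proof. □

The next lemma is the main tool. For a kernel $\xi$, write $Tf(x)=\int\xi(x,y)f(y)\,d\gamma(y)$.

**Lemma 4.** *Let $\ell\ge40\log p$, $\ 2\le\Lambda\le p^3$, $\ p^{-2}\le\eta\le1$, $\ 0<a\le1/\ell$ and $b\ge\ell$. Let $\xi$ be a symmetric kernel with $-1\le\xi\le\Lambda-1$ and $|T1|\le\eta$ everywhere. Put $\tau_h(f)=\eta+ah\|f-1\|_1$, and suppose that*
$$\gamma\{|Tf|>\tau_h(f)\}\le e^{-\ell}\qquad\text{for all }h\in[\ell,1/a],\ f\in\mathcal D_h.\tag{S1}$$
*Let $U_1,\ldots,U_N,V_1,\ldots,V_N$ be independent with law $\gamma$, and put $\xi_{ij}=\xi(U_i,V_j)$. Then every set $\mathcal W\subset[-1,1]^{N\times N}$ of at most $e^b$ matrices satisfies*
$$\mathsf E\max_{w\in\mathcal W}\Big(\sum_{i,j}w_{ij}\xi_{ij}-\frac12|w|_2^2\Big)\le C(\eta p^2+\ell^2\Lambda b+\ell^2a^2b^2).$$

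*Proof.* Put $\delta=1/20$. For $v\in[-1,1]^N$, let $F_v(y)=\sum_iv_i\xi(U_i,y)$, so that $\int F_vf\,d\gamma=\sum_iv_iTf(U_i)$.

*Step 1: (S1) transfers to the sample points, uniformly in $f$.* We show that there is an event $\mathcal E_U$, depending only on $U$ and of probability at least $1-e^{-\ell/3}$, on which
$$\sum_i|v_i|\,|Tf(U_i)|\,I\{|Tf(U_i)|>8\tau_h(f)\}\le\delta|v|_2^2+C\ell\Lambda D(f)\tag{S2}$$
for all $h\in[\ell,1/a]$, $f\in\mathcal D_h$ and $v\in[-1,1]^N$. As in Maurey's empirical method, we replace $f$ by a sample from it.

Let $t$ range over the powers of two in $[p^{-2},\Lambda]$, of which there are at most $\ell$. Put $r=\lceil48\Lambda\ell/\psi(t)\rceil\le49\Lambda\ell/\psi(t)$. For $\mathbf y=(y_1,\ldots,y_r)$, define
$$B_t(\mathbf y)=\Big\{x:\Big|\frac1r\sum_{l=1}^r\xi(x,y_l)\Big|>\frac t2\Big\}.$$
Let $\mathcal T_{t,k}$ be the set of $\mathbf y$ such that $\gamma\{B_t(\mathbf y)\}\le12e^{-\ell}$ and $B_t(\mathbf y)$ contains at least $k$ of the $U_i$. By Fubini's theorem,
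$$\mathsf E\,\gamma^{\otimes r}(\mathcal T_{t,k})\le(12Ne^{-\ell})^k\le e^{-3k\ell/4}.$$
Let $\mathcal E_U$ be the event that $\gamma^{\otimes r}(\mathcal T_{t,k})\le e^{-k\ell/4}$ for all $t$ and all $k\ge1$. By Markov's inequality, its complement has probability at most $\ell\sum_{k\geq1}e^{-k\ell/2}\le e^{-\ell/3}$.

Fix $U$ in $\mathcal E_U$, a density $f\in\mathcal D_h$, and $t\ge4\tau_h(f)$. Let $k=\#\{i:|Tf(U_i)|\ge t\}$ and suppose $k\geq1$. Draw $y_1,\ldots,y_r$ independently from $f$. For fixed $x$, the variable $1+\xi(x,y_l)$ lies in $[0,\Lambda]$ and has variance at most $\Lambda\{1+|Tf(x)|\}$. By Bernstein's inequality, each of the following fails with probability at most $2e^{-\ell}$:

- if $|Tf(x)|\ge t$, then $x\in B_t(\mathbf y)$ (use the deviation $|Tf(x)|/2$);
- if $|Tf(x)|\le t/4$, then $x\notin B_t(\mathbf y)$ (use the deviation $t/4$).

By the second statement and (S1), $\gamma\{B_t(\mathbf y)\}$ has mean at most $3e^{-\ell}$, so it is at most $12e^{-\ell}$ with probability at least $3/4$. By the first, all $k$ points lie in $B_t(\mathbf y)$ with probability at least $3/4$. Hence $\mathbf y\in\mathcal T_{t,k}$ with probability at least $1/2$. The inequality $\mathrm{KL}(P\|Q)\ge P(E)\log\{1/Q(E)\}-\log2$ gives
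$$rD(f)\ge k\ell/8-\log2\ge k\ell/16 .$$
Thus $k\psi(t)\le C\Lambda D(f)$. Summing over $t$,
$$\sum_i\psi\{Tf(U_i)\}\,I\{|Tf(U_i)|>8\tau_h(f)\}\le C\ell\Lambda D(f).$$
Since $|v_iz|\le\delta v_i^2+\psi(z)/\delta$ whenever $|v_i|\le1$, this proves (S2).

*Step 2: a bound for one fixed vector.* Fix $v\in[-1,1]^N$ and $x\ge1$. We show that, outside an event of probability $e^{-x}$, the event $\mathcal E_U$ implies
$$\int F_vf\,d\gamma\le4\delta|v|_2^2+24\eta N+C(\ell\Lambda+a^2\ell^2x)D(f)\qquad\text{for all }f\in\mathcal D_\ell.\tag{S3}$$

Put $\lambda_0=\delta/(12\Lambda)$ and $W=\log\int e^{\lambda_0F_v}d\gamma+\lambda_0\eta N$. Jensen's inequality gives $W\ge0$. For every $y$ we have $|\mathsf E\xi(U_i,y)|\le\eta$, and $\mathsf E\xi(U_i,y)^2\le3\Lambda$ because $|\xi|\le\xi+2$. Using Jensen's inequality again and $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathsf EW\le2\lambda_0\eta N+3\lambda_0^2\Lambda|v|_2^2 .$$
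The variational formula for relative entropy gives $\lambda_0\int F_vf\,d\gamma\le D(f)+W$. By Markov's inequality, with probability at least $3/4$,
$$\int F_vf\,d\gamma\le\delta|v|_2^2+8\eta N+C\Lambda D(f)\qquad\text{for all }f.\tag{S4}$$

Let $[z]_u$ denote $z$ clipped to $[-u,u]$, and put
$$S(f)=\sum_iv_i\big\{[Tf(U_i)]_{8\tau_\ell(f)}-[Tf(U_i)]_{8\eta}\big\}.$$
On $\mathcal E_U$, (S2) gives
$$\Big|\int F_vf\,d\gamma-S(f)\Big|\le\delta|v|_2^2+8\eta N+C\ell\Lambda D(f).\tag{S5}$$
For a large constant $C'$, define
$$Z=\sup_{f\in\mathcal D_\ell,\,f\neq1}\frac{\{S(f)-2\delta|v|_2^2-16\eta N-C'\ell\Lambda D(f)\}_+}{D(f)^{1/2}}.$$
The ratio is $L^1$-continuous in $f$, so $Z$ is measurable. By (S4) and (S5), $\mathsf P(Z=0)\ge1/2$.

The $i$th summand of $S(f)$ is at most $8a\ell\|f-1\|_1|v_i|$ in absolute value, and $\|f-1\|_1^2\le2D(f)$ by Pinsker's inequality. Changing $U_i$ therefore changes $Z$ by at most $c_i=Ca\ell|v_i|$. The inequality of McDiarmid (1989) bounds each tail of $Z-\mathsf EZ$ at level $z$ by $\exp(-2z^2/\sum_ic_i^2)$. The lower tail and $\mathsf P(Z=0)\ge1/2$ give $\mathsf EZ\le Ca\ell|v|_2$. The upper tail then gives $Z\le Ca\ell|v|_2\sqrt x$ with probability at least $1-e^{-x}$. In that case
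$$ZD(f)^{1/2}\le\delta|v|_2^2+Ca^2\ell^2xD(f),$$
and (S3) follows from (S5).

*Step 3: reduction to a small rectangle.* Put $\mathcal R=\eta p^2+\ell\Lambda b+\ell^2a^2b^2$. We show that, with probability at least $1-Ce^{-\ell/3}$, every $w\in\mathcal W$ has a set of columns $J$ with
$$|J|\le4b/\ell,\qquad\sum_{j\notin J}\sum_iw_{ij}\xi_{ij}\le4\delta|w|_2^2+C\mathcal R.\tag{S6}$$
Apply Step 2 with $x=3b$ to the at most $Ne^b$ columns of members of $\mathcal W$. Condition on a value of $U$ for which (S3) holds for all of them, and let $\Gamma$ be the coefficient of $D(f)$ there.

For such a column $v$, choose $c_v$ with $\gamma(F_v>c_v)\le e^{-\ell}\le\gamma(F_v\ge c_v)$. Then
$$\Gamma\log\int\exp\{F_vI(F_v\le c_v)/\Gamma\}\,d\gamma\le4\delta|v|_2^2+24\eta N.\tag{S7}$$
If $c_v\le0$, the left side is nonpositive. If $c_v>0$, the density $f\propto\exp\{\min(F_v,c_v)/\Gamma\}$ attains its maximum on a set of measure at least $e^{-\ell}$, so $f\in\mathcal D_\ell$. The left side of (S7) is then at most
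$$\Gamma\log\int e^{\min(F_v,c_v)/\Gamma}d\gamma=\int\min(F_v,c_v)f\,d\gamma-\Gamma D(f),$$
and (S3) applies.

Let $J$ be the set of $j$ for which $F_v(V_j)>c_v$, where $v$ is column $j$ of $w$. The $V_j$ are independent. By (S7) and Chernoff's bound, the sum in (S6) exceeds $4\delta|w|_2^2+24\eta N^2+2b\Gamma$ with probability at most $e^{-2b}$. Also
$$\mathsf P(|J|>4b/\ell)\le(Ne^{-\ell})^{4b/\ell}\le e^{-2b}.$$
A union bound over $\mathcal W$ proves (S6).

Now consider all matrices obtained from members of $\mathcal W$ by keeping at most $4b/\ell$ columns and setting the rest to zero. This is a deterministic family of at most $e^b(N+1)^{4b/\ell}\le e^{2b}$ matrices. Apply (S6) to it, with $2b$ in place of $b$ and with rows and columns exchanged. We conclude that every $w\in\mathcal W$ has sets $I,J$ with
$$|I|,|J|\le8b/\ell,\qquad\sum_{(i,j)\notin I\times J}w_{ij}\xi_{ij}\le8\delta|w|_2^2+C\mathcal R.\tag{S8}$$

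*Step 4: peeling the rectangle.* On $\mathcal E_U$, if $v$ has at most $q$ nonzero entries and $h\in[\ell,1/a]$, then
$$\gamma\big\{F_v>2\delta|v|_2^2+8\eta q+C(a^2h^2q+\ell\Lambda h)\big\}\le e^{-h}.\tag{S9}$$
Indeed, otherwise the normalized indicator $f$ of this set lies in $\mathcal D_h$, with $D(f)\le h$ and $\tau_h(f)\le\eta+2ah$. By (S2),
$$\int F_vf\,d\gamma\le8(\eta+2ah)|v|_1+\delta|v|_2^2+C\ell\Lambda h.$$
Since $16ah|v|_1\le\delta|v|_2^2+Ca^2h^2q$, this is a contradiction.

We claim that the following holds with probability at least $1-Ce^{-\ell/3}$. For all $w\in\mathcal W$ and all nonempty $I,J$ with $|I|\le|J|=q\le8b/\ell$, some $j\in J$ satisfies
$$\sum_{i\in I}w_{ij}\xi_{ij}\le2\delta\sum_{i\in I}w_{ij}^2+8\eta q+C(a^2b^2+\ell\Lambda b)/q.\tag{S10}$$
Condition on $U$ in $\mathcal E_U$ and fix $I,J$.

If $q\ge9ab$, use (S9) with $h=9b/q$, which lies in $[\ell+b/q,1/a]$. For fixed $w$, all $q$ columns violate (S10) with probability at most $e^{-qh}\le e^{-b-q\ell}$. So this happens for some $w$ with probability at most $e^{-q\ell}$.

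If $q<9ab$, use (S9) with $h=\ell$ and $v$ the indicator of $I$. Except with probability $e^{-q\ell}$, some $j\in J$ has
$$\sum_{i\in I}|\xi_{ij}|\le2q+\sum_{i\in I}\xi_{ij}\le C(q+\ell^2\Lambda)\le C(a^2b^2+\ell\Lambda b)/q.$$
This gives (S10) for every $w$ at once.

There are at most $(N+1)^{2q}$ pairs $(I,J)$ for each $q$, so a union bound proves the claim. It also holds with rows and columns exchanged.

Starting from the rectangle in (S8), repeatedly delete from its longer side a row or column satisfying (S10). Each value of $q\le N$ occurs at most twice. Therefore
$$\sum_{(i,j)\in I\times J}w_{ij}\xi_{ij}\le2\delta|w|_2^2+16\eta N^2+C\ell(a^2b^2+\ell\Lambda b).$$
Add (S8) and recall that $10\delta=1/2$. The maximum in the lemma obeys the asserted bound with probability at least $1-Ce^{-\ell/3}$. It never exceeds $N^2\Lambda\le p^5$, so the remaining event contributes at most $C\le C\eta p^2$ to the expectation. □

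## S.2. PROOFS OF THEOREMS

*Proof of Theorem 1.* By Lemma 1 we can choose $C_1\ge3$ so that $|z_{ij}-u_{ij}|\le(t_0+|u_{ij}|)/4$ on $\mathcal E$. With probability at least $1-p^{-4}$, the event $\mathcal E$ holds in every group. Then the alarm lists contain only edges, and by (C3) they are not too long. Moreover, every edge with $|u_{ij}^{(k)}|>2t_0$ for some $k$ is on an alarm list. It remains to study the votes for pairs with $|u^{(k)}_{ij}|\le2t_0$ for all $k$. Note that $1\le t\le t_0$.

*Vote probabilities.* Fix such a pair and a group, and write $u=u_{ij}$. On $\mathcal E$ we have $|z_{ij}-\zeta_{ij}|\le\delta_1=Cd\log p/\sqrt m$. The variable $\sqrt m(\zeta_{ij}-u)$ is a sum of $m$ i.i.d. centered variables, with a uniformly bounded exponential moment and variance $1+u^2/m$. Cramér's theorem (Petrov (1975), Chapter VIII) states that the tails of such a standardized sum at $x$ equal the normal tails up to a factor $1+O\{(1+|x|^3)/\sqrt m\}$, for $|x|\le m^{1/6}$. Hence
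$$\mathsf P(|\zeta_{ij}|>t\pm\delta_1)=G_t(u)\{1+O(\epsilon_1)\},\qquad\epsilon_1=d\log^{3/2}p/\sqrt m .$$
Since $G_t(u)\ge G_t(0)\ge p^{-3}$, the probability of $\mathcal E^c$ is absorbed in the error term.

For list votes we must also control overflow. Let $\mathcal N$ consist of $i$, $j$ and their neighbors in $\mathcal S$. By (C3), the edges and the pairs inside $\mathcal N$ number at most $s+(2d+2)^2\le n_b/2$. Every other pair is a non-edge $\{l,l'\}$ with $l'\notin\mathcal N$. For such a pair, $\varepsilon_{l'}$ is independent of $(\varepsilon_i,\varepsilon_j,\varepsilon_l)$. Given these three vectors, $\zeta_{ll'}\sim N(0,|\varepsilon_l|_2^2/m)$.

Count the pairs of this kind with $|\varepsilon_l|_2^2/m\le1+1/\log p$ and $|\zeta_{ll'}|>t-\delta_1$. Given $(\varepsilon_i,\varepsilon_j)$, the count has mean at most $Cp^2e^{-t^2/2}\le Cb/\log^6p$. It therefore exceeds $n_b/2$ with conditional probability at most $C/\log^5p$. As $\zeta_{ij}$ is a function of $(\varepsilon_i,\varepsilon_j)$, overflow costs a relative error of at most $C/\log^5p$.

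Recall (C2), and that $\mu^2\ge1/\log p$ for list votes. For both kinds of votes, the group thus votes for the pair with probability
$$\alpha G_t(u)(1+\epsilon),\qquad|\epsilon|\le\frac{\min(1,\mu^2)}{2\log^3p}.\tag{S11}$$

*Separation.* Let $\varphi$ be the standard normal density. For $u\ge0$,
$$G_t(u)-G_t(0)=\int_0^u\varphi(t-x)(1-e^{-2tx})\,dx\ge c\,\min(1,u^2)\,\pi_t(u)/t .$$
For the inequality, integrate only over the interval of length $\min(u,1/t)/2$ that ends at $\min(u,t)$.

Consider an edge, and write $u_k=|u_{ij}^{(k)}|\le2t_0$. Then $\mu\le2t_0$. The groups with $u_k^2\ge(1-1/\log p)\mu^2$ contribute at least $K\mu^2/\log p$ to $\sum_ku_k^2$. For these groups, $\pi_t(u_k)\ge e^{-t\mu/\log p}\pi_t(\mu)\ge c\pi_t(\mu)$ and $\min(1,u_k^2)\ge u_k^2/(4t_0^2)$. Therefore
$$\frac1K\sum_kG_t(u_k)-G_t(0)\ge\frac{c\mu^2\pi_t(\mu)}{\log^{5/2}p}\ge4g .$$

Since $G_t(0)\le e^{-t^2/2}\le\pi_t(\mu)$, (S11) shows that the expected number of votes is at least $\alpha K\{G_t(0)+3g\}$ for such an edge. For a non-edge it is at most $\alpha K\{G_t(0)+g\}$. Votes from different groups are independent. By Chernoff's bound, the count falls on the wrong side of the threshold with probability at most
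$$\exp\Big\{-\frac{c\alpha Kg^2}{G_t(0)+g}\Big\}\le\exp\Big\{-\frac{cK\alpha\min(1,\mu^4)\pi_t(\mu)}{\log^6p}\Big\}.\tag{S12}$$

*Comparison with $H$.* For list votes,
$$\pi_t(\mu)\ge e^{-(t^2-t_b^2)/2}\pi_{t_b}(\mu)\ge\pi_{t_b}(\mu)/(2\log^6p),$$
and $H\le2\min(1,\mu^4)\pi_{t_b}(\mu)$. For block votes, $\pi_1(\mu)\ge e^{-1/2}$ and
$$\alpha\ge c\min\big[1,\ b/p^2+\{b/(mp)\}^2\big]/\log^2p.$$
In this case either $\pi_{t_b}(\mu)<\{b/(mp)\}^2$, or $\mu^2\log p<1$ and so $\pi_{t_b}(\mu)\le e^2b/p^2$. In all cases $\alpha\min(1,\mu^4)\pi_t(\mu)\ge cH/\log^6p$. Hence (S12) is at most $\exp(-c\log^2p)\le p^{-4}$, and a union bound over pairs completes the proof. □

*Proof of Proposition 1.* Put $\ell=(4A+40)\log p$ and $a=50\ell^2/m$. By (C1), $m/\ell^3\to\infty$. Let $U_i$ and $V_j$ be columns $i$ and $N+j$ of the data matrix. Under $P_0$ they are independent with law $\gamma$, and $dP_{ij}/dP_0=L_\theta(U_i,V_j)$.

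Let $\mathcal A=\{x:\big||x|_2^2/m-1\big|\le1/\ell\}$, so that $\gamma(\mathcal A^c)\le2e^{-m/(8\ell^2)}$. Write $z=x'y/\sqrt m$. For $x,y\in\mathcal A$ and $0\le u=\sqrt m\rho\le2\sqrt\ell$, the formula for $M_\rho$ gives
$$L_\rho(x,y)=\exp\Big[-\frac{u^2}2\{1+O(1/\ell)\}\Big]\cosh\frac{uz}{1-\rho^2}\asymp e^{u|z|-u^2/2}.\tag{S13}$$
Here we used $\rho^2u|z|\le2u^3/\sqrt m=O(1)$. In particular, there is an absolute constant $C_2\ge1$ such that $|L_\theta-1|\le C_2\mu^2\ell$ whenever $x,y\in\mathcal A$, $|z|\le2\sqrt\ell$ and $\mu^2\ell\le1$. We distinguish two cases.

- *Weak case:* $C_2\mu^2\ell\le1$. Put $\sigma=C_2\mu^2\ell$, $t=2\sqrt\ell$ and $\Lambda=2$.
- *Strong case:* $C_2\mu^2\ell>1$. If $\mu\ge t_b$, then $H\ge c/\ell^2$ and the claim follows from $d_H^2\le2$. Otherwise put $\sigma=1$, $t=t_b$ and $\Lambda=Ce^{\mu t-\mu^2/2}=C\pi_t(\mu)p^2/b$.

In both cases define
$$\xi=\sigma^{-1}(L_\theta-1)\,I(x,y\in\mathcal A,\ |z|\le t),\qquad Q=L_\theta-1-\sigma\xi .$$
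Then $\xi$ is symmetric, and $-1\le\xi\le\Lambda-1$ by (S13).

*The remainder.* Put $\rho=t/\sqrt m$. If $x,y\in\mathcal A$ and $|z|>t$, then (S13) gives $L_\theta+1\le CL_\theta\le C\pi_t(\mu)L_\rho$. Hence
$$|Q|\le C\pi_t(\mu)L_\rho+(L_\theta+1)\,I(x\notin\mathcal A\text{ or }y\notin\mathcal A).\tag{S14}$$
For $x\in\mathcal A$, we have $\int L_\theta(x,y)^2d\gamma(y)\le M_{\theta^2}(x,x)\le e^{3\mu^2}$, and $\mu^2\le\ell$. For $f\in\mathcal D_h$ with $h\le1/a$, the Cauchy–Schwarz inequality then gives
$$\int_{\mathcal A^c}\{L_\theta(x,y)+1\}f(y)\,d\gamma(y)\le3\exp\Big(\frac m{50\ell^2}+2\ell-\frac m{16\ell^2}\Big)\le e^{-\ell}.$$
Consequently $Tf=0$ off $\mathcal A$, and on $\mathcal A$,
$$\sigma|Tf|\le|L_\theta f-1|+C\pi_t(\mu)L_\rho f+e^{-\ell}.\tag{S15}$$

*The hypotheses of Lemma 4.* Let $\eta_0=C\{\pi_t(\mu)+e^{-\ell}\}$ with $C$ large. By (S14), $\mathsf E_0|Q(U_i,V_j)|\le\eta_0$. By (S15), $\sigma|T1|\le\eta_0$ everywhere.

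For $h\in[\ell,1/a]$, apply Lemma 3 with $q=2\ell$ to both $L_\theta$ and $L_\rho$. This is allowed because $\theta\le\rho$ and $2\rho^2\ell h\le8/50$. In both cases $2e^3\theta^2\ell\le\sigma a$. So (S15) yields
$$|Tf|\le\eta_0/\sigma+ah\|f-1\|_1$$
outside a set of measure $2e^{-2\ell}\le e^{-\ell}$.

In the weak case, $\pi_t(\mu)\le e^{-\ell}$ and $\sigma\ge p^{-2A}$. Thus $\eta_0\le\sigma^2p^{-2}$, and we take $\eta=p^{-2}$. In the strong case, $\pi_t(\mu)\ge b/p^2$, and we take $\eta=\eta_0\asymp\pi_{t_b}(\mu)$. If this exceeds one, the claim again follows from $d_H^2\le2$. Otherwise Lemma 4 applies.

*Conclusion.* The likelihood ratio of $P_{ij}^\phi$ to $P_0^\phi$ is $\mathsf E_0\{L_\theta(U_i,V_j)\mid\phi\}$. Put $\bar\xi_{ij}=\mathsf E_0(\xi_{ij}\mid\phi)$. We have $(\sqrt r-1)^2\le\psi(r-1)$, and $\psi$ is 2-Lipschitz. Also $\psi(\sigma\bar\xi_{ij})=\sigma^2\psi(\bar\xi_{ij})$ in both cases. Therefore
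$$d_H^2(P_0^\phi,P^\phi_{ij})\le\sigma^2\,\mathsf E_0\psi(\bar\xi_{ij})+2\eta_0.\tag{S16}$$

Let $w_{ij}=[\bar\xi_{ij}]_1$. The matrix $w$ is a function of $\phi$, so it takes at most $2^b$ values. Since $w_{ij}\bar\xi_{ij}=\psi(\bar\xi_{ij})\ge w_{ij}^2$, Lemma 4 gives
$$\frac12\sum_{i,j}\mathsf E_0\psi(\bar\xi_{ij})\le\mathsf E_0\Big(\sum_{i,j}w_{ij}\xi_{ij}-\frac12|w|_2^2\Big)\le C\Big(\eta p^2+\ell^2\Lambda b+\ell^6\frac{b^2}{m^2}\Big).$$
In both cases we also have the trivial bound $d_H^2\le C\sigma^2$. This suffices when $b\ge p^2$. When $b<p^2$, both cases have $\eta+\Lambda b/p^2\le C\pi_{t_b}(\mu)$. Hence the average of $d_H^2$ over $i,j$ is at most
$$C\sigma^2\ell^6\min\big[1,\ \pi_{t_b}(\mu)+\{b/(mp)\}^2\big].$$
Since $\sigma^2\le C\ell^2\min(1,\mu^4)$, the proposition follows. □

*Proof of Theorem 2.* The law $P_{ij}^{\otimes K}$ is a mixture, over $K$ independent signs, of members of $\mathcal U(d,s,\theta)$. In each of them, every group has the single edge $(i,N+j)$.

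Suppose that some protocol succeeds with probability at least $2/3$ on all these members. Fixing its random numbers gives a deterministic protocol whose success probability under $P_{ij}^{\otimes K}$, averaged over $(i,j)$, is at least $2/3$. Under $P_0^{\otimes K}$, the probability of the answer $\{(i,N+j)\}$ averages at most $N^{-2}$. The total variation distance between the two laws of the board therefore averages at least $1/2$, and $d_H^2$ averages at least $1/4$.

Now let only group $k$ switch from $P_0$ to $P_{ij}$. Given the data of the other groups, the board is a function of $\mathbf X^{(k)}$ with at most $2^b$ values. By convexity of $d_H^2$ and Proposition 1, the resulting squared Hellinger distance averages at most $CH\log^8p$. Lemma 2 gives
$$1/4\le4CKH\log^8p,$$
which is false when $c$ is small. □

*Proof of Corollary 1.* Conditions (C1)–(C3) hold for large $A$. In (i),
$$KH=p^{\kappa+o(1)}\max\Big\{p^{-\left(\sqrt{2-\beta}-\sqrt{r/2}\right)_+^2},\ p^{-2(1+\nu-\beta)}\Big\}.$$
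If $r<r^*$, this is polynomially small, because $\kappa<\kappa_0$. If $r>r^*$ and $\kappa>0$, it is polynomially large. If $r>r^*$ and $\kappa=0$, then $\mu>t_b$, so $KH=K\ge\log^{14}p$.

In (ii), $\pi_{t_b}(\mu)\asymp\min(1,b/p^2)$, so $KH=p^{\kappa-\kappa_0-2r+o(1)}$. Both parts now follow from Theorems 1 and 2. □
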